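# Realizing Convex Functions as Minimum Cost Flow Curves, and the Complexity of a Linear Multiplicative Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex functions can be the minimum cost of a small two-terminal network, viewed as a function of the flow value. Let $h$ be a nondecreasing convex function on $\{0,\dots,2^k\}$ whose integer values are computed by branching programs of total size polynomial in $k$. Suppose its domain splits into polynomially many intervals, on each of which its second differences agree up to a factor $\kappa$. We show that $h-h(0)$ is exactly the cost curve of a network of size polynomial in $k$ if $\kappa=1+1/(6k)$, and of size $(\kappa k)^{O(\log k)}$ in general. It follows that minimizing the product of cost and flow shortfall is NP-hard. Under the strong exponential time hypothesis, the algorithm of Kuno and Utsunomiya for this problem has the best possible exponent of the maximum flow value, and the best possible exponent of $1/\epsilon$ in an approximation scheme is $1/2$.

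**Key words:** Global optimization, parametric network flow, linear multiplicative programming, branching program, extended formulation.

## 1. Introduction

Let $G$ be a directed graph with a source $s$ and a sink $t$, in which every arc $(i,j)$ has a cost $c_{ij}\ge0$ and an integer capacity $u_{ij}$. Denote by $g(v)$ the least cost of a flow of value $v$, for $0\le v\le v_{\max}$. We call $g$ the *cost curve* of the network. It is convex and piecewise affine. Kuno and Utsunomiya [11] balanced cost against flow value by solving

$$
\text{(P)}\qquad \text{minimize } (\boldsymbol{cx}+c_0)(V-v)\ \text{ over all flows } \boldsymbol x \text{ of any value } v,
$$

where $c_0>0$ and $V>v_{\max}$. Their exact algorithm lists the pieces of $g$, using at most $v_{\max}$ augmentations. They also gave an approximation scheme with running time linear in $1/\epsilon$. Because $g$ may have exponentially many pieces [13, 16], they doubted that (P) has a polynomial algorithm. A function with many pieces can still be simple, however. The underlying question is which functions can occur as $g$.

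A nondecreasing convex function with $N$ pieces is obtained from $N$ parallel arcs [1]. Much smaller descriptions are known in special cases. A network of Zadeh's type [16] produces a parabola with $O(\log N)$ arcs, and similar reflections give small linear programs for regular polygons [2, 9]. Disser and Skutella [6] perturbed the slopes of the parabola by signed sums of given numbers, and proved it NP-hard to decide whether a parametric flow ever uses a given arc. Matsui [12] proved linear multiplicative programming NP-hard, but with general linear constraints. In monotone complexity, Hrubeš [7] showed that a fixed simple object can absorb a sufficiently small, efficiently computable perturbation. Section 3 uses a related idea.

In this paper, $h$ is a convex function on $\{0,\dots,N\}$, where $N\le2^k$ and $k\ge2$. Its values are integers of at most $b\ge k$ binary digits. Put

$$
\Delta_wh(v)=h(v+w)-2h(v)+h(v-w),\qquad \Delta=\Delta_1.
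$$

We say that $h$ has *ratio $\kappa$ on $r$ intervals* if there are integers $0=a_0<\dots<a_r=N$ such that

$$
\Delta h(v)\le\kappa\,\Delta h(v')\quad\text{whenever } a_{i-1}<v,v'<a_i \text{ for some } i. \tag{1.1}
$$

We say that $h$ has *complexity $\sigma$* if the sign and each digit of $h(v)$ are computed from the digits of $v$ by a branching program with at most $\sigma$ nodes. Functions computed by polynomial-size formulas, or in logarithmic space, have polynomial complexity.

We will show that if $h$ is nondecreasing, then $h-h(0)$ is exactly the cost curve of a small network in each of the following cases.

* If $h$ has complexity $\sigma$ and ratio $1+1/(6k)$ on $r$ intervals, the network can be built in time polynomial in $\sigma$, $b$ and $r$ (Theorem 4.1). When $\Delta h$ is monotone, the ratio condition always holds with $r=O(bk)$.
* If $h$ has complexity $\sigma$ and any ratio $\kappa$ on $r$ intervals, then $r\sigma^{O(1)}(\kappa b)^{O(\log k)}$ arcs suffice (Theorem 5.2). Here $\Delta h$ may oscillate at every scale.
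* If $N=2^k$ and $\Delta h$ is computed by an ordered program of width $\sigma$, then $O(k(2\sigma)^{\lceil\log_2k\rceil})$ arcs suffice, with no condition on the ratio (Theorem 5.3).

The flow value is not rescaled: each network has $v_{\max}=N$. This is what gives the tight conditional lower bounds for (P) in Section 6.

## 2. Reduction to Lists of Slopes

During the construction we allow arbitrary integer bounds $l_{ij}\le x_{ij}\le u_{ij}$ and arbitrary rational costs. The feasible values of $v$ then form an interval with integer ends. On it, $g$ is convex and is affine between consecutive integers [1]. The differences $g(v+1)-g(v)$ form a nondecreasing list, which the network is said to *realize*. A network realizes a function if it realizes the list of its differences.

**Lemma 2.1.** *Each of the following operations on realized lists needs only $O(1)$ arcs besides those of the given networks:*

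*(i) adding a constant to all terms, or keeping only a consecutive part;*

*(ii) multiplying all terms by a nonnegative rational, or repeating each term $w$ times;*

*(iii) adding two lists of equal length term by term;*

*(iv) merging two lists into one sorted list.*

*Moreover, the list $0,1,\dots,n-1$ is realized with $O(1+\log n)$ arcs.*

*Proof:* An arc $(s,t)$ with equal bounds translates the domain of $g$. For (i), attach one arc in series. For (ii), scale the costs or the bounds. For (iii), align the domains and connect the networks in series. For (iv), connect them in parallel. The last assertion follows from (i) and [6, Lemma 1], whose unperturbed network realizes $0,1,\dots,2^j-1$ with $O(j)$ arcs. □

Given node potentials $\pi$, call $\pi_i-\pi_j$ the *tension* of arc $(i,j)$. The optimality conditions for a feasible flow are

$$
x_{ij}<u_{ij}\ \Rightarrow\ \pi_i-\pi_j\le c_{ij},\qquad
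x_{ij}>l_{ij}\ \Rightarrow\ \pi_i-\pi_j\ge c_{ij}. \tag{2.1}
$$

If they hold for a flow of value $v$ and $\pi_s-\pi_t=p$, we call the pair $(v,p)$ *certified*. Then $p$ is a subgradient of $g$ at $v$. In particular, if $(v,p)$ and $(v',p)$ are both certified, $g$ has slope $p$ between $v$ and $v'$.

**Lemma 2.2.** *A network realizing a nondecreasing $h$ on $\{0,\dots,N\}$ can be turned, in polynomial time, into one with zero lower bounds, integer capacities at most $N$, nonnegative rational costs, $v_{\max}=N$, and $g(v)=h(v)-h(0)$ at all integers of $[0,N]$. The number of arcs at most doubles.*

*Proof:* Translate the domain to $[0,N]$, and take an integer optimal flow of value $0$. Since $g$ is nondecreasing, this flow remains optimal when $s$ and $t$ are identified. Hence it satisfies (2.1) for potentials with $\pi_s=\pi_t$. Its residual network has nonnegative reduced costs, and with these costs its curve is $g(v)-g(0)$. Optimal flows can now be chosen without cycles, so larger capacities can be lowered to $N$. □

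A *branching program* is an acyclic graph with a start node, an accepting sink and a rejecting sink. Every node other than the sinks tests one input digit and has one outgoing edge for each value. We use two standard facts.

First, substituting programs for the inputs of a program multiplies the sizes. Second, a function computable in logarithmic space has programs of polynomial size, constructible in polynomial time. This covers comparison, iterated addition, multiplication and, by [3], integer division.

## 3. A Network for Evaluating a Branching Program

A *staircase* is a sequence of rises $\uparrow\! d$ and runs $\rightarrow\! a$, with $d\ge0$ and $a$ a nonnegative integer. It starts at height $0$. It stands for the list in which each run $\rightarrow\! a$ contributes $a$ copies of the current height. We use two *cells*:

$$
S_0=(\uparrow\!1,\ \rightarrow\!2,\ \uparrow\!1),\qquad
S_1=(\rightarrow\!1,\ \uparrow\!2,\ \rightarrow\!1).
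$$

The *Gray code* $z\in\{0,1\}^\ell$ of an integer $0\le i<2^\ell$ is defined by the rule that the digit of $i$ of weight $2^{j-1}$ is $z_j\oplus\dots\oplus z_\ell$.

**Lemma 3.1.** *Suppose a program with at most $A$ edges computes $\chi(i)\in\{0,1\}$ from the Gray code of $i$. Then the staircase*

$$
S_{\chi(0)},\ \rightarrow\!A,\ S_{\chi(1)},\ \rightarrow\!A,\ \dots,\ \rightarrow\!A,\ S_{\chi(2^\ell-1)} \tag{3.1}
$$

*is realized with $O(\ell+A)$ arcs.*

*Proof:* Put $W_0=2$ and $W_j=2W_{j-1}+A$. The network has three parts, of which the second follows [6, 16].

0° *Core.* Copy the program, replacing each edge $e=(i,j)$ by a path $i\to e'\to e''\to j$. Call all these nodes *program nodes*. Add nodes $s_0,t_0,a,a'$ and the four arcs $(s_0,a)$, $(s_0,a')$, $(a,t_0)$, $(a',t_0)$. All arcs so far have cost $0$. Join $a$ to the start node, and the accepting node to $a'$, by arcs of cost $-1/2$. Every arc of the core has bounds $[0,1]$.

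1° *Counter.* For $j=1,\dots,\ell$, add nodes $s_j,t_j$ and four arcs with bounds $[0,W_{j-1}]$. The *straight* arcs $(s_j,s_{j-1})$, $(t_{j-1},t_j)$ have cost $-2^{j-2}$. The *crossed* arcs $(s_j,t_{j-1})$, $(s_{j-1},t_j)$ have cost $2^{j-2}$. The terminals are $s_\ell$ and $t_\ell$.

2° *Switches.* For each edge $e$ requiring $z_j=0$, add *control arcs* $(s_j,e')$ and $(e'',t_j)$. For each edge requiring $z_j=1$, add control arcs $(t_j,e')$ and $(e'',s_j)$. These have cost $0$ and bounds $[0,1]$. If there are $n_j^0$ edges of the first kind and $n_j^1$ of the second, add an arc $(s_j,t_j)$ with cost $0$ and bounds $[n_j^1,\,A-n_j^0]$.

Fix $i$ and its Gray code $z$. Choose a pair $(v_0,p_0)$ from

$$
\begin{array}{ll}
(0,-1),\ (0,0),\ (2,0),\ (2,1) & \text{if }\chi(i)=0,\\
(0,-1),\ (1,-1),\ (1,1),\ (2,1) & \text{if }\chi(i)=1,
\end{array} \tag{3.2}
$$

and define

$$
(v_j,p_j)=
\begin{cases}
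(v_{j-1},\ p_{j-1}-2^{j-1}) & \text{if } z_j=0,\\
(W_j-v_{j-1},\ 2^{j-1}-p_{j-1}) & \text{if } z_j=1.
\end{cases} \tag{3.3}
$$

By induction, $0\le v_j\le W_j$ and $|p_j|\le2^j$. Also $p_j\le0$ if $z_j=0$, and $p_j\ge0$ if $z_j=1$. We claim that $(v_\ell,p_\ell)$ is certified.

We first describe the flow. Call an edge $e$ *blocked* if $z$ violates its requirement. For each blocked edge, send one unit through its two control arcs and $(e',e'')$. All other control arcs are empty. Set $(s_j,t_j)$ to its lower bound if $z_j=0$, and to its upper bound otherwise. These flows together move a net amount $Az_j$ from $s_j$ to $t_j$.

If $z_j=0$, each straight arc of stage $j$ carries $v_{j-1}$ and the crossed arcs are empty. If $z_j=1$, the straight arcs are full and each crossed arc carries $W_{j-1}-v_{j-1}$.

In the core, add nothing if $v_0=0$, and fill the four arcs at $s_0,t_0$ if $v_0=2$. If $v_0=1$, send one unit from $s_0$ through $a$, the accepting computation path and $a'$ to $t_0$. That path uses no blocked edge. Altogether we have a feasible flow of value $v_\ell$.

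Now give $s_j$ potential $p_j/2$ and $t_j$ potential $-p_j/2$, for $0\le j\le\ell$. We check (2.1) in each part.

*Counter.* If $z_j=0$, the tension of each straight arc equals its cost, and the empty crossed arcs have tension $p_{j-1}-2^{j-2}\le2^{j-2}$. If $z_j=1$, the tension of each crossed arc equals its cost, and the full straight arcs have tension $2^{j-2}-p_{j-1}\ge-2^{j-2}$.

*Core, when $p_0=\pm1$.* Give all program nodes potential $0$, and put $\pi_a=-1/2$, $\pi_{a'}=1/2$. Tension equals cost on all arcs but two. If $p_0=-1$, these are $(s_0,a')$ and $(a,t_0)$, which are empty and have tension $-1$. If $p_0=1$, they are $(s_0,a)$ and $(a',t_0)$, which are full and have tension $1$.

*Core, when $p_0=0$.* Here the program rejects. Put $\pi_a=\pi_{a'}=0$. Give an original node of the program potential $1/2$ if it lies on the computation path, and $-1/2$ otherwise. Tension then equals cost on all arcs at $a$ and $a'$.

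For a blocked edge put $\pi_{e'}=1/2$ and $\pi_{e''}=-1/2$. Its full middle arc has tension $1$, and its two empty outer arcs have tension at most $0$. For an unblocked edge, give $e'$ and $e''$ the potential of its tail. Its three arcs are empty. Their tensions are at most $0$, because the head lies on the computation path whenever the tail does.

*Switches.* Every program node has $|\pi|\le|p_j|/2$ for all $j\ge1$. This is clear if $p_0=\pm1$. If $p_0=0$, it holds because (3.3) makes all these $p_j$ odd. Hence the full control arcs have tension at least $0$, and the empty ones at most $0$. The arc $(s_j,t_j)$ has tension $p_j$, which has the required sign. This proves the claim.

Finally, put $i_0=0$, and let $i_j=i_{j-1}$ if $z_j=0$ and $i_j=2^j-1-i_{j-1}$ otherwise. Then $i_\ell=i$. Since $W_j=2^j(A+2)-A$, induction in (3.3) gives

$$
(v_j,p_j)=\big(i_j(A+2)+1,\ 2i_j+1-2^j\big)\pm(v_0-1,\ p_0),
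$$

with a sign depending only on $z$ and $j$. Each row of (3.2) is symmetric about $(1,0)$. We have therefore certified both ends of every run of (3.1), with all heights lowered by $2^\ell$. Lemma 2.1(i) removes this shift. □

The runs $\rightarrow\!A$ are the places where the switches change. They separate the cells, but we can fill these gaps by adding shifted copies.

For a positive integer $w$, let $\psi_w$ be the continuously differentiable function that vanishes outside $[-2w,2w]$ and satisfies

$$
2w^2\psi_w''(v)=
\begin{cases}
-1,& |v|<w,\\
1,& w<|v|<2w.
\end{cases} \tag{3.4}
$$

**Proposition 3.2.** *Let $n\le2^k$ be a power of two, and let $1\le w\le n/2$. Suppose a program with $\sigma$ nodes computes $\chi:\{0,\dots,4n-1\}\to\{0,1\}$ from binary digits. Then both functions*

$$
v^2-\chi(v)\qquad\text{and}\qquad v^2-2w^2\sum_i\chi(i)\,\psi_w(v-iw) \tag{3.5}
$$

*are realized on $\{2n,\dots,3n\}$ with $O(k^2\sigma^2)$ arcs, by networks constructible in polynomial time.*

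*Proof:* Put $\ell=\log_2(4n)$ and extend $\chi$ periodically. Let $K$ be the least power of two with $K\ge4\ell\sigma+4$. For $0\le\rho<K$, consider the function $j\mapsto\chi(\rho+Kj)$ on $0\le j<2^\ell$. A program for it is obtained by fixing and renaming digits. To read the Gray code of $j$, replace each test by a parity computation with at most $2\ell$ nodes. The result has at most $4\ell\sigma\le K-4$ edges.

For the first function, apply Lemma 3.1 with $A=K-2$. Using Lemma 2.1(iv), add a long run at the initial height and another at the final height. Position the curve so that the cell for $i=\rho+Kj$ is centered at $i$. That cell contributes second differences $1-\chi(i)$ at $i\pm1$ and $2\chi(i)$ at $i$. The sum of the $K$ curves thus has second difference

$$
2-\chi(v-1)+2\chi(v)-\chi(v+1)
$$

on the required interval. So it differs from $v^2-\chi(v)$ by an affine function.

For the second function, take $A=K-4$. Multiply all rises and runs by $w$, and add long end runs as before. Merge this list with $1/2,3/2,5/2,\dots$, continued up to the final height. The merged list consists of the differences, at integers, of a continuously differentiable function. Each rise of height $w$ has become an interval of length $w$ with second derivative $1$. Each run has second derivative $0$.

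A cell now occupies four intervals of length $w$, on which the second derivative is

$$
(1,0,0,1)-\chi(i)\,(1,-1,-1,1).
$$

The centers of consecutive cells are $Kw$ apart. Center the cell for $i$ at $iw$, and add the $K$ curves. The first patterns sum to the constant $2$, and the second pattern is (3.4). This gives the second function up to an affine term. □

## 4. Polynomial-Size Network for a Slowly Varying Curvature

We next write a given function as a nonnegative combination of the functions (3.5). The method is a multiscale spline expansion of a standard kind (see e.g. [5]).

From (3.4) we have $\psi_w(0)=1/2$ and $\psi_w(\pm w)=1/4$. Comparing second derivatives then gives

$$
\sum_i\psi_w(v-iw)=1,\qquad
\psi_{2w}(v)=\frac14\sum_{j=-2}^{2}\omega_j\,\psi_w(v-jw), \tag{4.1}
$$

where $\omega=(1,2,2,2,1)$. For a function $\varphi$ on the integers, put $Q_w\varphi(v)=\sum_i\varphi(iw)\psi_w(v-iw)$. At integers we have $Q_1\varphi=\varphi+\Delta\varphi/4$. By (4.1),

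$$
Q_w\varphi(v)-Q_{2w}\varphi(v)=-\frac14\sum_i\gamma_w(i)\,\psi_w(v-iw), \tag{4.2}
$$

where $\gamma_w(i)=2\Delta_w\varphi(iw)$ for odd $i$, and $\gamma_w(i)=\Delta_{2w}\varphi(iw)$ for even $i$.

**Theorem 4.1.** *Let $h$ have complexity $\sigma$ and ratio $1+1/(6k)$ on $r$ intervals. Given the programs and the intervals, one can construct a network realizing $h$ in time polynomial in $\sigma$, $b$ and $r$.*

*Proof:* Cut each interval into at most $k+1$ pieces whose lengths are powers of two. The list of $h$ is the merge of the lists of the pieces. It therefore suffices to treat one piece, which we translate to $[0,n]$. If $n=1$, one arc is enough.

Otherwise, let $\mu$ and $\mu+D$ be the least and greatest values of $\Delta h$ inside the piece. Then $\mu\ge6kD$. If $D=0$, Lemma 2.1 applies, so assume $D\ge1$.

Let $\varphi$ be $h(v)-\mu v^2/2$, corrected by an affine function so that $\varphi(0)=\varphi(n)=0$. Extend it to an odd function of period $2n$. Then $\Delta\varphi$ is an integer of absolute value at most $D$ everywhere. Since

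$$
\Delta_w\varphi(v)=\sum_{|j|<w}(w-|j|)\,\Delta\varphi(v+j),
$$

the numbers

$$
e_0(v)=D+\Delta\varphi(v)\in[0,2D],\qquad
e_w(i)=4Dw^2+\gamma_w(i)\in[0,8Dw^2]
$$

are integers. Each is obtained by simple arithmetic from at most three values of $h$. Their digits therefore have programs of size polynomial in $\sigma$ and $b$.

We have $Q_n\varphi=0$. Summing (4.2) over $w=1,2,4,\dots,n/2$ and using the first identity of (4.1), we obtain at integers

$$
\varphi(v)=\text{const}-\frac14e_0(v)-\frac14\sum_w\sum_ie_w(i)\,\psi_w(v-iw). \tag{4.3}
$$

For the digit of $e_0$ of weight $2^j$, take the first function of (3.5) with multiplier $2^j/4$. These multipliers sum to less than $D$. For the digit of $e_w$ of weight $2^j$, take the second function with multiplier $2^j/(8w^2)$. For each $w$, these multipliers sum to less than $2D$. By (4.3), the sum of all these functions is

$$
\varphi(v)+Mv^2+\text{const},\qquad\text{where } M<(2k+1)D\le\mu/2 .
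$$

Add the convex parabola $(\mu/2-M)v^2$. We have now realized $\varphi(v)+\mu v^2/2$ on $\{2n,\dots,3n\}$. By periodicity, this is a translate of the piece of $h$, plus an affine function, which Lemma 2.1(i) removes. In all, Proposition 3.2 is used $O(rk^2b)$ times. □

## 5. Quasi-Polynomial Networks for an Irregular Curvature

In Section 4, each of the $k$ scales uses its own share of the parabola. This is why the ratio had to be close to $1$. For larger ratios we also merge lists, which lets us halve the number of scales at each step.

One difficulty arises. The partial sums of the slopes of $h$ are computable, but those of a sublist need not be. We repair this by a small perturbation.

**Lemma 5.1.** *Let $q$ be a list of length $2^j\le2^k$ with terms in $[-B,B]$, and let $0<\epsilon<1$. There is a list $\tilde q$ with $|\tilde q-q|\le\epsilon B$, each of whose partial sums is a linear combination of $(k/\epsilon)^{O(1)}$ terms of $q$. The coefficients are dyadic rationals. They and the indices of the terms are computed from the length of the sum by programs of size $(k/\epsilon)^{O(1)}$.*

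*Proof:* Choose $T=O(k^3/\epsilon^2)$ independent random integers $\xi\in[0,2^k)$, with $T$ a power of two. For a dyadic interval $I$ of indices, let $\hat q(I)$ be the average of $q$ at the $T$ points $\min I+(\xi\bmod|I|)$. There are fewer than $2^{k+1}$ such intervals. By Hoeffding's inequality, we can fix the sample so that every $\hat q(I)$ is within $\epsilon B/(k+1)$ of the true mean on $I$.

Put $\tilde q(I)=\hat q(I)$ for the whole interval. If $I'$ and $I''$ are the two halves of $I$, in either order, put

$$
\tilde q(I')=\tilde q(I)+\big(\hat q(I')-\hat q(I'')\big)/2 .
$$

The true means satisfy the same recurrence, so the error is at most $\epsilon B$ at every level. Take the values on singletons as the new list. Its mean on each dyadic $I$ is exactly $\tilde q(I)$. Every initial segment is a union of at most $k$ dyadic intervals, which gives the required formula. □

**Theorem 5.2.** *If $h$ has complexity $\sigma$ and ratio $\kappa$ on $r$ intervals, then $h$ is realized with $r\sigma^{O(1)}(\kappa b)^{O(\log k)}$ arcs.*

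*Proof:* We may take $\kappa$ to be an integer. Consider a list $p(0),\dots,p(n-1)$, cut into *blocks* of length $m$, where $4\le m\le n\le2^k$ are powers of two. Call it an $(m,\alpha,\lambda)$-*train* if

(a) within each block, the increments $p(v+1)-p(v)$ lie in $[\alpha,\lambda\alpha]$, where $\alpha>0$;

(b) for some $H\le\lambda m\alpha$, all terms of block $i$ are within $H/4$ of $iH$, for $i=0,1,\dots$.

Cut $h$ into pieces as in Theorem 4.1. Affine pieces and pieces shorter than $4$ are trivial. Any other piece, with its slopes shifted to mean zero, is a train with one block and $\lambda=2\kappa$.

We realize trains recursively. Each step replaces $m$ by at most $\sqrt m$ and multiplies $\lambda$ by $4$. Thus the depth is at most $\log_2k$, and always $\lambda\le2\kappa k^2$. Let $C$ be the least power of two with $C\ge16\kappa k^2$.

We will twice subtract a *ramp* $\theta(v-(m-1)/2)$, where $\theta>0$ is at most the increments within blocks. The blocks remain nondecreasing. Comparing with their first and last terms, we see from (b) that the new terms of block $i$ are within

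$$
\frac H4-\frac{\theta(m-1)}2=\frac{H-\theta m}4-\frac{\theta(m-2)}4 \tag{5.1}
$$

of $i(H-\theta m)$.

Call the train *long* if $m\ge16C^2$, and *short* otherwise. For a long train, let $w$ be the largest power of two not exceeding $\sqrt m$, and let $J=C$. For a short train, let $w=1$ and $J=Cm$. A short train with $n<J$ is realized directly by $n$ arcs. In every other case, cut the list into *segments* of length $w$, and form *groups* of $J$ consecutive segments.

*Step 1: perturbation.* Let $q_j(i)$ be the mean of segment $j$ of group $i$, minus the mean of that group. Then $|q_j(i)|\le Jw\lambda\alpha$, by (a) for long trains and by (b) for short ones. Put $\theta=\alpha/4$. For each $j$, apply Lemma 5.1 with $\epsilon=1/(208k\lambda J)$, so that $\delta_j=q_j-\tilde q_j$ satisfies

$$
|\delta_j(i)|\le\theta w/(52k).
$$

Let $\tau=(1)$ if $w=1$, and otherwise let

$$
\tau=\tfrac2w\,(1,3,\dots,w-1,\ w-1,\dots,3,1).
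$$

The mean of $\tau$ is $1$. Let $\eta$ be the list that equals $\delta_j(i)\tau$ on segment $j$ of group $i$. Its terms have absolute value at most $\theta w/(26k)$. Its increments, including those between segments, have absolute value at most $\theta/(13k)$. Write $p=p_1+p_2$, where

$$
p_2(v)=\theta\big(v-(m-1)/2\big)+\eta(v).
$$

The increments of $p_2$ lie within $\theta/(13k)$ of $\theta$, so their ratio is at most $1+1/(6k)$. We realize $p_2$ by Theorem 4.1.

Within blocks, the increments of $p_1$ lie in $[\alpha/2,\lambda\alpha]$. Put $H_1=H-\theta m$, which is positive by (5.1). Since $|\eta|\le\theta(m-2)/4$, the terms of $p_1$ in block $i$ are within $H_1/4$ of $iH_1$. In particular, $p_1$ is increasing.

*Step 2: splitting.* For each $j$, form the sublist of $p_1$ consisting of segment $j$ of every group. Then $p_1$ is the merge of these $J$ sublists. Fix one of them, and let $\mu(i)$ be the mean of its $i$-th segment. By the choice of $\eta$,

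$$
\mu(i)=(\text{mean of $p$ on group } i)+\tilde q_j(i)-(\text{an affine function of } i). \tag{5.2}
$$

If the train is short, the increments of the sublist lie between $(C-\frac12)H_1$ and $(C+\frac12)H_1$. As $C\ge7k$, we realize it by Theorem 4.1.

If the train is long, put $\theta'=2w\lambda\alpha$ and $m'=m/(Cw)$. Both $w$ and $m'$ lie in $[4,\sqrt m]$. Define a *fine* list by adding $i\theta'-\mu(i)$ to every term of the $i$-th segment. Each term was within $w\lambda\alpha/2=\theta'/4$ of $\mu(i)$, so the fine list is a $(w,\alpha/2,4\lambda)$-train.

Define a *coarse* list by $\mu(i)-\theta'(i-(m'-1)/2)$. Within blocks of length $m'$, the increments of $\mu$ lie in $[Cw\alpha/2,\ Cw\lambda\alpha]$. Also $\theta'\le Cw\alpha/4$, because $C\ge8\lambda$. Applying (5.1) with $m'$, $H_1$ and $\theta'$ shows that the coarse list is an $(m',Cw\alpha/4,4\lambda)$-train.

Repeat each coarse term $w$ times and add the fine list. The result is the sublist, up to a constant. Thus a long train is reduced to $2C$ trains and one use of Theorem 4.1.

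*Step 3: size.* All numbers in the recursion are dyadic rationals with $(b+\log\kappa)^{O(1)}$ digits. We scale them to integers when using Theorem 4.1. That theorem also needs programs for the partial sums of each list.

By (5.2) and Lemma 5.1, a partial sum of $\mu$ is obtained from $(\kappa b)^{O(1)}$ partial sums of $p$. Both their indices and the remaining arithmetic have programs of size $(\kappa b)^{O(1)}$. The same then holds for $p_1$, $p_2$, the sublists, and the fine and coarse lists. For these we sum the complete segments and treat the last incomplete one using $p$, $\delta_j$ and $\tau$.

Each level therefore multiplies the complexity by $(\kappa b)^{O(1)}$, so it never exceeds $\sigma(\kappa b)^{O(\log k)}$. There are $r(\kappa b)^{O(\log k)}$ uses of Theorem 4.1, and the bound follows. □

For a more restricted kind of program, the ratio plays no role. An *ordered* program of width $\sigma$ reads the digits of $v$ once, beginning with the most significant. It has at most $\sigma$ nodes in each layer, and its last layer carries the output values.

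**Theorem 5.3.** *Let $N=2^k$. If an ordered program of width $\sigma$ computes $\Delta h(v)$, with output $0$ at $v=0$, then $h$ is realized with $O(k(2\sigma)^{\lceil\log_2k\rceil})$ arcs.*

*Proof:* A *letter* is a rise followed by a run. Call a word of $2^j$ letters *thin* if, for each $i\le j$, cutting it into consecutive parts of $2^i$ letters produces at most $\sigma$ distinct parts. Up to a constant, the list of $h$ is the staircase with letters $(\uparrow\!\Delta h(v),\rightarrow\!1)$, and this word is thin.

Let $T(j)$ be the largest number of arcs needed for a power $X^n$, where $X$ is thin with at most $2^j$ letters and $X^n$ has at most $N$ letters. If $j\le1$, the list of $X^n$ is a merge of at most two arithmetic progressions with repeated terms. Hence $T(1)=O(k)$.

Now let $X$ have $2^j$ letters, with $j\ge2$. Cut it into parts of $2^{\lfloor j/2\rfloor}$ letters. For each distinct part $Y$, let $Z_Y$ be obtained from $X^n$ by deleting all rises outside the copies of $Y$. The list of $X^n$ is the termwise sum of the lists of the $Z_Y$.

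Form $X_Y$ from $X$ by replacing each part with a single letter. A copy of $Y$ keeps only its total rise, and any other part keeps only its total run. Both $X_Y$ and $Y$ are thin. The list of $Z_Y$ is the merge of those of $X_Y^n$ and $Y^{n'}$, where $n'$ counts the copies of $Y$ in $X^n$. Therefore $T(j)\le2\sigma\big(T(\lceil j/2\rceil)+O(1)\big)$, which gives the bound. □

## 6. Lower Bounds for Finding Globally Optimal and ϵ-Optimal Solutions

We return to (P), with integer data, input length $L$ and largest capacity $U$. A feasible solution is *globally $\epsilon$-optimal* if its value is at most $1+\epsilon$ times the optimum.

The strong exponential time hypothesis (SETH) [8] implies that satisfiability of CNF formulas $\Phi$ in $k$ variables cannot be decided in time $2^{(1-\delta)k}|\Phi|^{O(1)}$ for any $\delta>0$.

The level curves of the objective of (P) are hyperbolas. Theorem 4.1 lets $g$ follow one of them, and dip below it exactly at the satisfying assignments of a formula.

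**Theorem 6.1.** *Problem (P) is NP-hard. Under SETH, for no $0<\delta<1/2$ can one find*

*(i) a globally optimal solution in time $\max\{U,v_{\max}\}^{1-\delta}L^{O(1)}$, or*

*(ii) a globally $\epsilon$-optimal solution in time $\epsilon^{-1/2+\delta}L^{O(1)}$.*

*All of this holds under the assumption $V-v_{\max}\ge U$ used in [11].*

*Proof:* Let $\Phi$ have $k\ge9$ variables. Put $N=2^k$, $V=2N$ and $R=1000kN^3$. Let $\chi(v)=1$ if $v<N$ and the digits of $v$ satisfy $\Phi$, and let $\chi(v)=0$ otherwise. Define

$$
h(v)=\Big\lceil\frac R{V-v}\Big\rceil-2\chi(v),\qquad v=0,\dots,N. \tag{6.1}
$$

This function is computable in logarithmic space, so programs for it can be built in polynomial time.

For $0<v<N$ and $z=V-v$, the second difference of $R/(V-v)$ is

$$
\frac{2R}{(z-1)z(z+1)}\ge250k,
$$

and $\Delta h(v)$ differs from it by at most $6$. Thus $h$ is convex. It is increasing because $h(1)-h(0)\ge R/(4N^2)-3>0$.

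Cut $[0,N]$ into $O(k)$ intervals of length at most $N/(40k)$. Inside each, the ratio of two values of $\Delta h$ is at most

$$
\Big(1+\frac1{40k}\Big)^3\,\frac{250k+6}{250k-6}\le1+\frac1{6k}.
$$

Apply Theorem 4.1 and Lemma 2.2. Multiply the costs by a common denominator $Q$, subdivide parallel arcs, and put $c_0=Qh(0)>0$. In polynomial time we obtain an instance with $U\le v_{\max}=N$ and $g(v)+c_0=Qh(v)$ at integers.

If $\Phi$ is unsatisfiable, then $g(v)+c_0\ge QR/(V-v)$ at integers. Between integers the left side is affine and the right side is convex, so the inequality persists. The optimum is thus at least $QR$.

If $\chi(v)=1$, then $h(v)<R/(V-v)-1$. The optimum is then below $Q(R-N)$.

Put $\epsilon=N/R=1/(1000kN^2)$. Since $(1+\epsilon)(R-N)<R$, a globally $\epsilon$-optimal solution has value below $QR$ if and only if $\Phi$ is satisfiable. The same is true of an optimal solution, which proves NP-hardness. An algorithm as in (i) or (ii) would decide $\Phi$ in time $2^{(1-\delta)k}|\Phi|^{O(1)}$. □

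The algorithm of [11] attains exponent $1$ in (i). Exponent $1/2$ in (ii) is attained by the familiar method of sampling a parameter [10, 15], which we recall for completeness.

**Proposition 6.2.** *For $0<\epsilon\le1$, a globally $\epsilon$-optimal solution of (P) is found by $O(L/\sqrt\epsilon)$ minimum cost flow computations.*

*Proof:* Write $y=\boldsymbol{cx}+c_0$ and $z=V-v$, with optimal values $y^*$ and $z^*$. Minimizing $y+\lambda z$ is a minimum cost circulation problem. Since $|\log(y^*/z^*)|=O(L)$, a grid of $O(L/\sqrt\epsilon)$ values contains some $\lambda=\theta y^*/z^*$ with $1\le\theta\le1+\sqrt\epsilon$. The solution for this value satisfies

$$
yz\le\frac{(y+\lambda z)^2}{4\lambda}\le\frac{(y^*+\lambda z^*)^2}{4\lambda}
=y^*z^*\Big(1+\frac{(\theta-1)^2}{4\theta}\Big)\le(1+\epsilon)\,y^*z^*. \qquad\square
$$

## 7. Conclusion

We have shown that a small network can have as its exact cost curve any nondecreasing convex function with small branching programs whose second differences have moderate ratio on few intervals. The size is polynomial for ratio $1+1/(6k)$, and quasi-polynomial for polynomial ratio. Under SETH, no exact algorithm for (P) improves the exponent of $v_{\max}$ obtained by listing the pieces of $g$.

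The networks can also be used inside other problems. Any arc with such a convex cost in an integer flow problem can be replaced by a small network with linear costs. In the instance of Theorem 6.1, one may instead put an arc of concave cost $-QR/(V-v)$ in series. The optimum is then below $-c_0$ exactly when $\Phi$ is satisfiable. So the bound (i) also applies to capacitated flows with one concave arc, a setting discussed in [4, 14].

Our results stop short of all convex functions with small branching programs. We do not know whether condition (1.1) can be dropped for unrestricted programs, or whether the bounds of Section 5 can be made polynomial.
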